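# The Excess Rényi Error Entropy of the Conditional Center for Rotation-Invariant Densities without Unimodality

Claude

*Autonomous unpublished manuscript*

*Abstract*— **If the conditional density of a parameter in $\mathbb R^n$ is rotation invariant and unimodal, its center minimizes the Rényi error entropy of every order $\alpha$. We study how much the center can lose when rotation invariance is kept, unimodality is dropped, and the observation takes at most $N$ values. On the line the worst loss is exactly $\log N$. For $n\ge3$ it is $\log\log N+O(1)$ when $0<\alpha\le2$, uniformly in $n$ and $\alpha$, and $\frac{\alpha-2}{\alpha-1}\log N+O_{n,\alpha}(1)$ when $\alpha>2$. In the plane the critical order is $3/2$, and we determine the loss up to $o(\log N)$. For Shannon entropy, $n\ge3$ and an arbitrary observation, the worst loss is $\log(1+I)+O(1)$, where $I$ bounds the mutual information between the observation and the error of the center. Entropies are assumed finite, and no smoothness is needed.**

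## I. INTRODUCTION

Let $X\in\mathbb R^n$ be a random parameter and $Y\in\mathbb R^m$ an observation with distribution function $F$. If $X$ has conditional density $p(x|y)$, the error of a measurable estimator $g(Y)$ has density

$$p^g(x)=\int_{\mathbb R^m}p(x+g(y)\,|\,y)\,dF(y).\tag{1}$$

The minimum error entropy (MEE) criterion of order $\alpha>0$ asks for the $g$ that minimizes

$$H_\alpha(X-g(Y))=H_\alpha(p^g)=\frac{\log V_\alpha(p^g)}{1-\alpha},\qquad V_\alpha(f)=\int_{\mathbb R^n}f^\alpha\,dx.\tag{2}$$

Here $V_\alpha$ is the information potential, logarithms are natural, and $H_1$ is Shannon entropy.

Call the model *conditionally symmetric* (CS) if, for a measurable center $\mu(y)$, the density $p(x+\mu(y)|y)$ depends on $x$ only through $|x|$. The center is a conditional median, and it is the conditional mean when that exists. If these densities are also non-increasing in $|x|$, the model is conditionally symmetric and unimodal (CSUM).

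Otáhal [15] showed that the center is Shannon-optimal for finite CSUM mixtures, and that rotation invariance cannot be weakened to central symmetry. Chen and Geman [4] treated arbitrary CSUM mixtures, and Chen and Príncipe [2] gave a more general sufficient condition for an alignment to be optimal. Chen, Wang, Zheng and Príncipe [3] extended the CSUM theorem to every Rényi order.

This paper asks how much of the theorem of [3] survives without unimodality. Define the worst loss of the center by

$$\mathcal R_{n,\alpha}(N)=\sup\big[H_\alpha(X-\mu(Y))-H_\alpha(X-g(Y))\big].\tag{3}$$

The supremum runs over all $g$ and all CS models in which $Y$ takes at most $N$ values and $H_\alpha(X-\mu(Y))$ is finite. For CSUM models it would be zero. Table 1 shows that for CS models it depends on both the dimension and the order.

| Dimension | Order | $\mathcal R_{n,\alpha}(N)$ |
|---|---|---|
| $n=1$ | $\alpha>0$ | $\log N$ |
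| $n=2$ | $0<\alpha\le3/2$ | $o(\log N)$, and at least $2\log\log N-O(1)$ |
| $n=2$ | $\alpha>3/2$ | $\frac{\alpha-3/2}{\alpha-1}\log N+o(\log N)$ |
| $n\ge3$ | $0<\alpha\le2$ | $\log\log N+O(1)$ |
| $n\ge3$ | $\alpha>2$ | $\frac{\alpha-2}{\alpha-1}\log N+O_{n,\alpha}(1)$ |

Table 1. Worst loss of the center in CS models with at most $N$ observation values.

The closest quantitative work concerns sets that contain a sphere of every radius in $[1,2]$. Kolasa and Wolff [11] showed that for $n\ge3$ the $\delta$-neighborhood of such a set has volume at least $c_n/\log(1/\delta)$. Wolff [16] proved a maximal inequality for circles with a loss $\delta^{-\varepsilon}$. Chen, Yang and Zhong [6] constructed sets whose neighborhoods have volume $O_n(|\log\delta|^{-2/(n-1)})$, and Chen and Yang [5] recently reached the sharp order $1/|\log\delta|$ for all $n\ge3$. Our examples for $n\ge2$ adapt these constructions and the usual focusing examples. We write them out, partly to obtain constants that do not depend on $n$.

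The main new step is to show that no other CS model does substantially worse. The inequalities of [11, 16] concern comparable radii and a common thickness $\delta$, and they degenerate as $\delta\to0$. A CS density may consist of infinitely many shells of unrelated radii and thicknesses. We prove bounds that depend only on the number of centers, in the spirit of Katz's theorem [9] on arbitrary finite sets of directions.

## II. MAIN THEOREMS AND THE PROOFS

Below, $C$ is an absolute constant that may change from line to line, and subscripts indicate dependence on parameters. We write $|A|$ for Lebesgue measure, $\sigma$ for the uniform probability on the unit sphere, and $f(r)$ for the value of a radial function at radius $r$.

*Theorem 1:* Let $N\ge2$ and $0<\alpha<\infty$.

a) $\mathcal R_{1,\alpha}(N)=\log N$.

b) For fixed $\alpha$ and $N\to\infty$,

$$\mathcal R_{2,\alpha}(N)=\begin{cases}o(\log N)&\text{if }\alpha\le3/2,\\[2pt] \frac{\alpha-3/2}{\alpha-1}\log N+o(\log N)&\text{if }\alpha>3/2.\end{cases}$$

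Moreover, $\mathcal R_{2,\alpha}(N)\ge2\log\log N-C$.

c) If $n\ge3$ and $\alpha\le2$, then

$$\log\log N-C\le\mathcal R_{n,\alpha}(N)\le\log(12+8\log N).$$

d) If $n\ge3$ and $\alpha>2$, then $\big|\mathcal R_{n,\alpha}(N)-\frac{\alpha-2}{\alpha-1}\log N\big|\le C_{n,\alpha}$.

*Theorem 2:* Let $n\ge3$ and $0\le I<\infty$. In every CS model with mutual information $I(X-\mu(Y);Y)\le I$,

$$H_1(X-\mu(Y))-H_1(X-g(Y))\le\log(1+I)+C\tag{4}$$

whenever both entropies are finite. For each such $n$ and $I$, some such model and some $g$ make the left side at least $\log(1+I)-C$.

*Remark:* Theorem 2 does not restrict the range of $Y$. The elementary inequality $H_1(X-g(Y))\ge H_1(X|Y)$ gives only $I$ on the right of (4).

*Proof of Theorem 1:* Let $y_j$ be the values of $Y$, and put

$$f_j(x)=P(Y=y_j)\,p(x+\mu(y_j)|y_j),\qquad v_j=\mu(y_j)-g(y_j).$$

With $\tau_ju(x)=u(x-v_j)$, the two error densities are

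$$f^0=\sum_{j=1}^Nf_j,\qquad f^v=\sum_{j=1}^N\tau_jf_j.\tag{5}$$

A *family* will mean any $N$ non-negative integrable radial functions, and we use the notation (5) for every family. After normalization, each nonzero family comes from a CS model.

Finiteness of the entropy does not depend on $v$. For $\alpha\ne1$ it means that every $f_j^\alpha$ is integrable. For $\alpha=1$ it means that every $f_j\log f_j$ is integrable, because $0\le a\log(b/a)\le b$ for $0\le a\le b$.

For $\beta\ge1$, let $\Lambda_\beta$ and $W_\beta$ be the least constants such that, for all families and all shifts,

$$V_\beta(f^v)\le\Lambda_\beta V_\beta(f^0),\tag{6}$$

$$|\{f^v>t\}|\le W_\beta\,t^{-\beta}\|f^0\|_1\quad\text{whenever }f^0\le1,\ t>0.\tag{7}$$

Markov's inequality and convexity give $W_\beta\le\Lambda_\beta\le N^{\beta-1}$. For $\beta>1$ we have

$$\mathcal R_{n,\beta}(N)=\frac{\log\Lambda_\beta}{\beta-1}.\tag{8}$$

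The upper bounds rest on the following proposition.

*Proposition 1:*

a) If $n\ge3$, then $\Lambda_2\le12+8\log N$.

b) If $n\ge3$ and $\beta>2$, then $W_\beta\le C_{n,\beta}N^{\beta-2}$.

c) If $n=2$, then $W_{3/2}\le C_\varepsilon N^\varepsilon$ for every $\varepsilon>0$.

*Remark:* Let $A_1,\dots,A_N\subset\mathbb R^n$, $n\ge3$, be rotation-invariant sets of finite volume. Making them disjoint and applying a) and the Cauchy–Schwarz inequality gives

$$\Big|\bigcup_j(A_j+v_j)\Big|\ge\frac{|\bigcup_jA_j|}{12+8\log N}.$$

This extends the volume bound of [11] from shells to arbitrary radial sets, with a constant independent of the dimension.

*Proof of the Proposition:* We begin with three lemmas in $\mathbb R^2$, which are needed only for part c).

*Lemma 1:* Let $\omega(x)=(1+|x|)^{-3}$ and $D\ge2$. If $|v_j|\le D$ for all $j$, then for every family and every $\eta>0$,

$$\|\omega*f^v\|_{3/2}^{3/2}\le C_\eta D^\eta\|f^0\|_{3/2}^{3/2}.$$

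*Proof of Lemma 1:* Let $\mathcal C\Phi(r)$ be the supremum over $v\in\mathbb R^2$ of the average of $|\Phi|$ on the annulus $\{x:||x-v|-r|\le1\}$. Wolff's theorem [16], after rescaling, states that

$$\int_R^{2R}(\mathcal C\Phi)^3\,r\,dr\le C_\eta R^\eta\|\Phi\|_3^3\qquad(R\ge2,\ \eta>0).\tag{9}$$

Take $0\le\phi\in L^3$ and $\Phi=\omega*\phi$. Then $\|\Phi\|_3\le C\|\phi\|_3$ and

$$\Phi(x)\le(1+|x-x'|)^3\,\Phi(x').\tag{10}$$

Let $S(r)$ be the supremum over $|v|\le D$ of the average of $\Phi$ on the circle with center $v$ and radius $r$. Since

$$\int(\omega*f^v)\,\phi\le2\pi\int_0^\infty f^0(r)S(r)\,r\,dr,$$

it suffices by duality to prove $\int_0^\infty S^3r\,dr\le C_\eta D^{2\eta}\|\Phi\|_3^3$ for every $\eta>0$.

Put $R_0=10D^2$. By (10), $S\le\|\Phi\|_\infty\le C\|\Phi\|_3$, and $S(r)\le C\,\mathcal C\Phi(r)$ for $r\ge2$. Summing (9) over dyadic ranges settles $r\le R_0$.

For $R\ge R_0$ we transplant a ring of radius $R$ to radius $R_0$. Define $\Phi_R((R_0+s)\theta)=\Phi((R+s)\theta)$ for $|s|\le3D$ and $|\theta|=1$, and put $\Phi_R=0$ elsewhere.

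Consider a circle with center $v$, $|v|\le D$, and radius $r\ge R_0-1$. Its polar radius in direction $\theta$ is

$$v\cdot\theta+\sqrt{r^2-|v|^2+(v\cdot\theta)^2},$$

which is within $1$ of $r+v\cdot\theta$. Its normalized arc length is comparable to $\sigma$. By (10), for $0\le t\le D$, each of the following is therefore comparable to $\int\Phi((R+t+v\cdot\theta)\theta)\,d\sigma$:

- the average of $\Phi$ on the circle with center $v$ and radius $R+t$;
- the average of $\Phi_R$ on the annulus with center $v$ and radius $R_0+t$.

Thus $S(R+t)\le C\,\mathcal C\Phi_R(R_0+t)$, and (9) gives

$$\int_R^{R+D}S^3r\,dr\le C_\eta\frac R{R_0}R_0^\eta\|\Phi_R\|_3^3\le C_\eta D^{2\eta}\int_{||x|-R|\le3D}\Phi^3.$$

Sum over $R=R_0+iD$, $i\ge0$. The rings on the right have bounded overlap.

Q.E.D. (Lemma 1)

Let $P_s$ be the Poisson semigroup. Its kernel is $P_s(x)=\frac{s}{2\pi}(s^2+|x|^2)^{-3/2}$ and its Fourier multiplier is $e^{-s|\xi|}$.

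*Lemma 2:* Let $0\le f\le1$ be integrable and $\Gamma\ge2$. For $k\in\mathbb Z$ put

$$u_k=P_{2^{-k}}f-P_{(1+2\Gamma)2^{-k}}f,\qquad w_k=\frac1N+P_{(1+2\Gamma)2^{-k}}f.$$

Then

$$\sum_k\int\min\big(|u_k|,\,u_k^2/w_k\big)\le C\log\Gamma\,\log N\,\|f\|_1.$$

*Proof of Lemma 2:* Let $\Theta(a)=\int_0^a\log(1+Nt)\,dt$ and $e(s)=\int\Theta(P_sf)$. Then $0\le e(s)\le\log(1+N)\|f\|_1$, and $e$ is non-increasing by Jensen's inequality. Writing $\tilde a=a+1/N$, set

$$B(a,b)=\Theta(a)-\Theta(b)-\Theta'(b)(a-b)=\tilde a\log(\tilde a/\tilde b)-\tilde a+\tilde b.$$

This function is convex in $b$. Since $\Theta''(a)=1/\tilde a$,

$$B(a,b)\ge\frac{(a-b)^2}{2(\tilde b+|a-b|)}\ge\frac14\min\Big(|a-b|,\frac{(a-b)^2}{\tilde b}\Big).\tag{11}$$

Take $a=P_sf$ and $b=P_{\Gamma s}a$. We use a known form of the entropy gain under averaging (compare [1]):

$$e(s)-e((1+\Gamma)s)=\iint P_{\Gamma s}(x-x')B(a(x),b(x'))\,dx\,dx'\ge\int B(a,P_{\Gamma s}b).$$

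The equality holds because the linear term of $B$ integrates to zero in $x$. The inequality is Jensen's, applied in $x'$.

Now $P_{\Gamma s}b=P_{(1+2\Gamma)s}f$. Put $s=2^{-k}$, apply (11) and sum over $k$. By monotonicity and telescoping, the left sides add up to at most $\lceil\log_2(1+\Gamma)\rceil\sup e$.

Q.E.D. (Lemma 2)

Fix a smooth radial $\chi\ge0$, supported in $\{1/2\le|\xi|\le2\}$, with $\sum_k\chi(2^{-k}\xi)^2=1$ for $\xi\ne0$. Let $\Delta_k$ be the operator with multiplier $\chi(2^{-k}\xi)$.

*Lemma 3:* Let $L\ge1$ be an integer, $\Gamma=(2N)^{9^L}$, and $v_1,\dots,v_N\in\mathbb R^2$. For each $k\in\mathbb Z$ one can partition $\{1,\dots,N\}$ into clusters $Q$, and choose points $c_{k,Q}$ and linear operators $\Pi_{k,Q}$, with the following properties.

a) $|v_j-c_{k,Q}|\le2\Gamma2^{-k}$ for $j\in Q$.

b) The Fourier transform of $\Pi_{k,Q}\phi$ is supported in $\{2^{k-1}\le|\xi|\le2^{k+1}\}$. For $j\in Q$ and radial $u\in L^2$,

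$$\|(\Delta_k-\Pi_{k,Q})\tau_ju\|_2\le\frac2N\|u\|_2.$$

c) For $1\le p\le2$ and arbitrary functions $\phi_{k,Q}$,

$$\Big\|\sum_{k,Q}\Pi_{k,Q}\phi_{k,Q}\Big\|_p^p\le CLN^{1/L}\sum_{k,Q}\|\phi_{k,Q}\|_p^p.$$

*Proof of Lemma 3:* We describe the case $k=0$. For general $k$, apply the construction to the points $2^kv_j$ and dilate. The clusters come from a ball-growing argument familiar in metric Ramsey theory (see [14]).

Put $D_0=2N$ and $D_{\ell+1}=D_\ell^9$, so that $D_L=\Gamma$. Let $\nu_j(D)=\#\{i:|v_i-v_j|\le D\}$. Since $1\le\nu_j\le N$, some $\ell\in\{0,\dots,L-1\}$ satisfies

$$\nu_j(D_{\ell+1})\le N^{1/L}\nu_j(D_\ell).\tag{12}$$

Call the least such $\ell$ the level of $j$. Among the points of level $\ell$, choose a maximal set of *anchors* with mutual distances greater than $2D_\ell$. Assign every index of that level to an anchor within distance $2D_\ell$. This defines the clusters $Q$ and their anchors $c_Q$, and proves a).

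At most $N^{1/L}$ anchors of level $\ell$ lie within $D_{\ell+1}/4$ of a given one. To see this, let $v_j$ minimize $\nu_j(D_\ell)$ among these anchors. The disks of radius $D_\ell$ around them are disjoint and lie within $D_{\ell+1}$ of $v_j$. Each contains at least $\nu_j(D_\ell)$ points, so (12) gives the claim.

For $Q$ of level $\ell$, write $D=D_\ell$. Let $K_Q$ average a function over rotations about $c_Q$, weighted by the Fejér kernel with Fourier coefficients $(1-|q|/D^2)_+$. This operator is a contraction on every $L^p$, is self-adjoint, and commutes with $\Delta_0$. Put $\Pi_{0,Q}=\Delta_0K_Q$.

On each frequency circle $|\xi|=\rho$, the operator $K_Q$ multiplies the orthonormal basis functions

$$e^{-ic_Q\cdot\xi}e^{iq\arg\xi},\qquad q\in\mathbb Z,\tag{13}$$

by $(1-|q|/D^2)_+$. If $u$ is radial, $\hat u$ is constant on this circle. For $\rho\le2$ and $j\in Q$, the angular derivative of $e^{-i(v_j-c_Q)\cdot\xi}$ has modulus at most $4D$. Since $1-(1-|q|/D^2)_+\le|q|/D^2$, Parseval's identity gives b) with the constant $4D/D^2\le2/N$.

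Suppose that $Q,Q'$ have level $\ell$ and $|c_Q-c_{Q'}|>D^9/4$. The inner products between their bases (13) have modulus $|J_{q-q'}(\rho|c_Q-c_{Q'}|)|$. The Bessel functions satisfy $|J_q(t)|\le Ct^{-1/3}$ uniformly in $q\in\mathbb Z$ [12]. Only indices $|q|,|q'|<D^2$ and radii $\rho\ge1/2$ matter, so

$$\|\Pi_{0,Q}\Pi_{0,Q'}\|_{2\to2}\le CD^2D^{-3}\le C/N.$$

For fixed $k$ and fixed level, the symmetric matrix of norms $\|\Pi_{k,Q}\Pi_{k,Q'}\|_{2\to2}$ therefore has row sums at most $N^{1/L}+C$. Schur's test, the Cauchy–Schwarz inequality over the $L$ levels, and the bounded overlap of the frequency supports prove c) for $p=2$. For $p=1$ it is the triangle inequality. The Riesz–Thorin theorem gives the remaining $p$.

Q.E.D. (Lemma 3)

We now prove the three parts of the proposition.

**(1) Part a).** Write $x=(x',z)\in\mathbb R^3\times\mathbb R^{n-3}$ and $d_{ij}=|v_i-v_j|$. By rotation invariance of each pair,

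$$V_2(f^v)=\sum_{i,j}\int f_i(x)f_j(x-d_{ij}e_1)\,dx.$$

Fix $z$. Put $u_j(r)=rf_j(x',z)$ for $r=|x'|>0$, put $u_j(r)=0$ for $r\le0$, and let $U=\sum_ju_j$. Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator on $\mathbb R$. Polar coordinates in $\mathbb R^3$ give, for $d>0$,

$$\int f_i(x)f_j(x-de_1)\,dx'=\frac{2\pi}d\int_0^\infty u_i(r)\int_{|r-d|}^{r+d}u_j(s)\,ds\,dr\le4\pi\int u_i\,\mathcal Mu_j.$$

The resulting bound also holds for $d=0$, and $\int(f^0)^2dx'=4\pi\int U^2$. It thus suffices to show, for $U\in L^2$, that

$$\sum_j\int U\,\mathcal Mu_j\le(12+8\log N)\int U^2.\tag{14}$$

We use a truncated form of the weighted argument of Fefferman and Stein [7]. Let $\Omega_{j,t}=\{\mathcal MU/N<t<\mathcal Mu_j\}$, so that

$$\mathcal Mu_j\le\frac{\mathcal MU}N+\int_0^\infty\mathbf 1_{\Omega_{j,t}}\,dt.\tag{15}$$

Each point of $\Omega_{j,t}$ lies in an open interval $J$ with $t<\operatorname{avg}_Ju_j\le\operatorname{avg}_JU<Nt$. For such an interval,

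$$\int_JU\le\frac{\operatorname{avg}_JU}t\int_Ju_j\le\frac1t\int_Ju_j\min(\mathcal MU,Nt)\,\mathbf 1_{\{\mathcal MU>t\}}.$$

A compact subset of $\Omega_{j,t}$ is covered by finitely many such intervals, with no point in more than two. Hence

$$\int_{\Omega_{j,t}}U\le\frac2t\int u_j\min(\mathcal MU,Nt)\,\mathbf 1_{\{\mathcal MU>t\}}.$$

Since $\int_0^a\min(a,Nt)\,dt/t=a(1+\log N)$, inequality (15) bounds the left side of (14) by $(3+2\log N)\int U\,\mathcal MU$. The standard bound $\|\mathcal MU\|_2\le4\|U\|_2$ completes part a).

**(2) Part b).** For radial $f\ge0$ define the radial function

$$\mathcal M^+f(x)=\max_{d\in\{d_{ij}\}}\int f(x+d\theta)\,\mathbf 1_{\{|x+d\theta|\ge|x|\}}\,d\sigma(\theta).$$

We first show that

$$|\{\mathcal M^+f>\lambda\}|\le C_n\|f\|_1/\lambda.\tag{16}$$

Let $r=|x|$. For $n\ge3$ a coordinate of $\theta$ has bounded density, so $s=|x+d\theta|$ has density at most $C_ns/(rd)$.

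- If $0<d\le r$, the integral is at most $C_nd^{-1}\int_r^{r+d}f(s)\,ds$. This is dominated by $C_n$ times the uncentered maximal function for the measure $s^{n-1}ds$ on $(0,\infty)$, which has weak type $(1,1)$. That function also covers $d=0$.
- If $d>r$, the integral is at most $C_nr^{-1}\int_r^\infty f(s)\,ds\le C_nr^{-n}\|f\|_1$.

These two bounds prove (16).

Let $f^0\le1$. Since $f^v\le N$, we may assume $t\le N$. For a constant $A\ge1$, put $\rho=A/t$ and

$$\Omega=\big\{x:\#\{j:\mathcal M^+f_j(x)>\rho\}>t/8\big\}.$$

This set is radial, and (16) gives $|\Omega|\le C_n\|f^0\|_1/A$. Split $f_j=a_j+b_j$ with $b_j=f_j\mathbf 1_\Omega$. If $A=A(n,\beta)$ is large enough, then

$$|\{b^v>t/2\}|\le W_\beta(2/t)^\beta|\Omega|\le\tfrac12W_\beta t^{-\beta}\|f^0\|_1.\tag{17}$$

For the other part, put

$$T(x)=\sum_{i,j}f_i(x-v_i)f_j(x-v_j)\,\mathbf 1_{\{|x-v_j|\ge|x-v_i|\}}\mathbf 1_{\{\mathcal M^+f_j(x-v_i)\le\rho\}}.$$

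If $a_i(x-v_i)>0$, the last indicator vanishes for at most $t/8$ indices $j$. Therefore $(a^v)^2\le2T+ta^v/4$, and so $T>t^2/16$ wherever $a^v>t/2$.

The integral of each term of $T$ depends on $v_i-v_j$ only through its length. Averaging over its direction and using $f^0\le1$ and (16), we get

$$\begin{aligned}\int T&\le\sum_j\int f^0\min(\mathcal M^+f_j,\rho)\\&\le\|f^0\|_1+\sum_j\int_{1/N}^\rho|\{\mathcal M^+f_j>\lambda\}|\,d\lambda\\&\le\big(1+C_n\log(AN/t)\big)\|f^0\|_1.\end{aligned}$$

As $\beta>2$, the last factor in parentheses is at most $C_{n,\beta}(N/t)^{\beta-2}$. Markov's inequality and (17) now give

$$W_\beta\le\tfrac12W_\beta+C_{n,\beta}N^{\beta-2}.$$

Since $W_\beta$ is finite, part b) follows.

**(3) Part c).** Let $f^0\le1$. Fix $L$ and take $\Gamma$ and the clusters from Lemma 3. Let $u_{j,k}$ and $w_{j,k}$ be the functions of Lemma 2 for $f=f_j$. They are radial, and $\sum_j|u_{j,k}|\le2$. Split

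$$u_{j,k}=u'_{j,k}+u''_{j,k},\qquad u'_{j,k}=u_{j,k}\mathbf 1_{\{|u_{j,k}|>w_{j,k}\}}.$$

Lemma 2 gives

$$\sum_{j,k}\int\Big(|u'_{j,k}|+\frac{(u''_{j,k})^2}{w_{j,k}}\Big)\le C_L\log^2N\,\|f^0\|_1.\tag{18}$$

Let $\Psi_k$ have multiplier $\psi(2^{-k}\xi)$, where

$$\psi(\xi)=\frac{\chi(\xi)}{e^{-|\xi|}-e^{-(1+2\Gamma)|\xi|}}.$$

Then $\Psi_ku_{j,k}=\Delta_kf_j$. Each derivative of $\psi$ is bounded uniformly in $\Gamma$, so the kernel of $\Psi_0$ is at most $C\omega$ in modulus. Put

$$\phi'_{k,Q}=\Psi_k\sum_{j\in Q}\tau_ju'_{j,k},\qquad\phi''_{k,Q}=\Psi_k\sum_{j\in Q}\tau_ju''_{j,k}.$$

Since $\sum_k\Delta_k^2$ is the identity on $L^2$, we have $f^v=G+G'+G''$, where

$$G=\sum_{k,Q}\sum_{j\in Q}(\Delta_k-\Pi_{k,Q})\tau_j\Delta_kf_j,$$

$$G'=\sum_{k,Q}\Pi_{k,Q}\phi'_{k,Q},\qquad G''=\sum_{k,Q}\Pi_{k,Q}\phi''_{k,Q}.$$

The estimates below also show that these series converge.

First, Lemma 3 b) gives

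$$\|G\|_2^2\le C\sum_k\Big(\frac1N\sum_j\|\Delta_kf_j\|_2\Big)^2\le C\sum_j\|f_j\|_2^2\le C\|f^0\|_1.\tag{19}$$

Second, by Lemma 3 a) we may apply Lemma 1, translated and dilated, with $D=2\Gamma$ to the functions $|u'_{j,k}|$, $j\in Q$. Their sum is at most $2$, so

$$\|\phi'_{k,Q}\|_{3/2}^{3/2}\le C_\eta\Gamma^\eta\sum_{j\in Q}\|u'_{j,k}\|_1.$$

Choose $\eta=9^{-L}/L$. Lemma 3 c) and (18) yield

$$\|G'\|_{3/2}^{3/2}\le C_LN^{2/L}\log^2N\,\|f^0\|_1.\tag{20}$$

Third, let $s=(1+2\Gamma)2^{-k}$. The Poisson kernel satisfies $P_s(x-h)\le CP_s(x)$ for $|h|\le s$. By Lemma 3 a),

$$\sum_{j\in Q}\tau_jw_{j,k}(x)\le1+C(P_sf^0)(x-c_{k,Q})\le C.$$

The Cauchy–Schwarz inequality with these weights gives $\|\phi''_{k,Q}\|_2^2\le C\sum_{j\in Q}\int(u''_{j,k})^2/w_{j,k}$. Lemma 3 c) and (18) then yield

$$\|G''\|_2^2\le C_LN^{1/L}\log^2N\,\|f^0\|_1.\tag{21}$$

For $t\ge1$, Markov's inequality applied to (19)–(21) gives

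$$|\{f^v>t\}|\le C_LN^{2/L}\log^2N\;t^{-3/2}\|f^0\|_1.$$

For $t<1$ this follows from $\|f^v\|_1=\|f^0\|_1$. Take $L>2/\varepsilon$.

Q.E.D. (Proposition 1)

Returning to Theorem 1, we need to pass from one order to another.

*Lemma 4:*

a) If $1\le\beta<\gamma$, then $\Lambda_\gamma\le N^{\gamma-\beta}\Lambda_\beta$.

b) If $1\le\beta_0<\beta_1$, $0<\vartheta<1$ and $\beta=(1-\vartheta)\beta_0+\vartheta\beta_1$, then

$$\Lambda_\beta\le C_{\beta_0,\beta_1,\vartheta}\,W_{\beta_0}^{1-\vartheta}W_{\beta_1}^{\vartheta}.$$

c) If $0<\alpha<\beta$ and $\beta>1$, then $\mathcal R_{n,\alpha}(N)\le\mathcal R_{n,\beta}(N)$.

*Proof of Lemma 4:* a) Assume $V_\gamma(f^0)<\infty$ and put $h_j=f_j^{\gamma/\beta}$. Then $(f^v)^\gamma\le N^{\gamma-\beta}(h^v)^\beta$ and $(h^0)^\beta\le(f^0)^\gamma$. Apply (6) to the family $(h_j)$.

b) Fix a family and shifts. On radial functions consider the positive linear operator $h\mapsto\sum_j\tau_j(hf_j/f^0)$, with $0/0=0$. By (7) it has restricted weak type $(\beta_i,\beta_i)$ with constant $W_{\beta_i}^{1/\beta_i}$.

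The Marcinkiewicz–Stein–Weiss theorem [8, §1.4] bounds its $L^\beta$ norm by the geometric mean of these two constants, up to a factor depending only on the exponents. The weights of the mean are $(1-\vartheta)\beta_0/\beta$ and $\vartheta\beta_1/\beta$. Apply the operator to $h=f^0$.

c) Put $A=\Lambda_\beta^{1/(\beta-1)}$ and

$$\varphi_s(a)=\max_{0\le b\le a}\Big(b-\frac{b^\beta}{\beta s^{\beta-1}}\Big),\qquad s>0.$$

The maximum is attained at $b=\min(a,s)$. Let $h_j=f_j\min(1,s/f^0)$, so that $h^0=\min(f^0,s)$ and $h^v\le f^v$. By (6),

$$\int\varphi_{As}(f^v)\ge\int h^v-\frac{V_\beta(h^v)}{\beta(As)^{\beta-1}}\ge\int h^0-\frac{V_\beta(h^0)}{\beta s^{\beta-1}}=\int\varphi_s(f^0).\tag{22}$$

The scaling $\varphi_s(a)=a\varphi_{s/a}(1)$ gives, for every $A>0$,

$$\begin{aligned}\int_0^\infty\varphi_{As}(a)\,s^{\alpha-2}ds&=c_1A^{1-\alpha}a^\alpha&&(0<\alpha<1),\\ \int_0^\infty\big(a-\varphi_{As}(a)\big)s^{\alpha-2}ds&=c_2A^{1-\alpha}a^\alpha&&(1<\alpha<\beta),\\ \int_0^\infty\big(\varphi_{As}(a)-a\mathbf 1_{\{s>1\}}\big)\frac{ds}s&=-a\log a+a\log A+c_3a.\end{aligned}$$

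The constants are finite and depend only on $\alpha$ and $\beta$, with $c_1,c_2>0$. The integral of the absolute value in the last line is at most $a|\log a|+C_{A,\beta}\,a$, so Fubini's theorem applies there.

Integrate (22) against $s^{\alpha-2}ds$, first subtracting the indicated multiples of $\int f^v=\int f^0=1$. In each of the three cases the result is $H_\alpha(f^0)\le H_\alpha(f^v)+\log A$.

Q.E.D. (Lemma 4)

**Upper bounds.** We use (8) and Lemma 4 c) throughout.

- Part a) of the theorem follows from $\Lambda_\beta\le N^{\beta-1}$.
- For part b), interpolate Proposition 1 c) with $W_1\le1$. This gives $\Lambda_\beta\le C_{\beta,\varepsilon}N^\varepsilon$ for $1<\beta<3/2$ and settles $\alpha<3/2$. For $\alpha\ge3/2$, Lemma 4 a) gives $\Lambda_\alpha\le C_{\beta,\varepsilon}N^{\alpha-\beta+\varepsilon}$, and $\beta$ may be arbitrarily close to $3/2$.
- Part c) follows from Proposition 1 a).
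- Part d) follows from Proposition 1 b) and Lemma 4 b) with $2<\beta_0<\alpha<\beta_1$.

**Lower bounds.** A density supported on a set $S$ has $H_\alpha\le\log|S|$, with equality if it is uniform. So if $f^0$ is uniform on $S_0$ and $f^v$ is supported on $S$, the loss is at least $\log(|S_0|/|S|)$ at every order.

*The line.* Take reals $t_1,\dots,t_N$ that are linearly independent over $\mathbb Q$, and an integer $M\ge1$. Define

$$B=\Big\{\sum_i2k_it_i:k_i\in\mathbb Z,\ |k_i|\le M\Big\},$$

$$B_j=t_j+\Big\{\sum_i2k_it_i:k_i\in\mathbb Z,\ |k_i|\le M,\ k_j<M\Big\}.$$

Each $B_j$ is symmetric about $0$. The $B_j$ are disjoint by the parity of the coefficients, and $B_j-t_j\subset B$.

Let the $f_j$ have equal masses and be uniform on $B_j+[-\delta,\delta]$, with $\delta$ small, and let $v_j=-t_j$. The loss is at least $\log\frac{2MN}{2M+1}$. Letting $M\to\infty$ proves a).

*Large shells.* Let $n\ge2$, let intervals $J_j$ partition $[0,1)$, and let $f_j$ be the indicator of $\{x:|x|-R\in J_j\}$. For $x=(R+s)\theta$ with $s$ bounded and $R\to\infty$, we have $|x-v_j|-R\to s-v_j\cdot\theta$. The volume element divided by $\|f^0\|_1$ tends to $ds\,d\sigma$. Dominated convergence gives

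$$\mathcal R_{n,\alpha}(N)\ge-\log\int\lambda(\theta)\,d\sigma,\qquad\lambda(\theta)=\Big|\bigcup_j(J_j+v_j\cdot\theta)\Big|,\tag{23}$$

and, for $\alpha>1$,

$$\Lambda_\alpha\ge\iint\Big(\sum_j\mathbf 1_{J_j+v_j\cdot\theta}(s)\Big)^\alpha ds\,d\sigma.\tag{24}$$

*Orders above the critical one.* Take $J_j=[\frac{j-1}N,\frac jN)$ and $v_j=-\frac{j-1}{Nz}e_1$. If $|1-\theta_1/z|\le\frac1{4N}$, every shifted interval contains $[\frac1{4N},\frac3{4N})$.

For $n\ge3$ and $z=1/2$, this set of $\theta$ has measure at least $1/(C_nN)$. For $n=2$ and $z=1$, it has measure at least $1/(C\sqrt N)$. By (24), $\Lambda_\alpha\ge N^{\alpha-2}/C_n$ and $\Lambda_\alpha\ge N^{\alpha-3/2}/C$ respectively.

*Iterated logarithms.* We may assume $N\ge4$, since the worst loss is non-negative. Put $M=\lfloor\log_4N\rfloor$. We use a Perron tree in digit form (compare [10]). For $\epsilon\in\{0,1\}^{2M}$ and vectors $q_1,\dots,q_{2M}$, let

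$$J_\epsilon=\sum_i\epsilon_i2^{-i}+[0,2^{-2M}),\qquad v_\epsilon=-\sum_i\epsilon_i2^{-i}q_i.$$

Clearly $\lambda\le1$. Grouping the intervals by their first $k$ digits gives, for $0\le k\le2M$,

$$\lambda(\theta)\le2^{k-2M}+\sum_{i>k}2^{k-i}\,|1-q_i\cdot\theta|.\tag{25}$$

For $n=2$ we force tangencies, as in [6, 11, 17]. Let $q_i$ be the unit vector at angle $2\pi i/M$. Choose $0\le k<M$ so that the angle of $\theta$ lies in $[2\pi k/M,2\pi(k+1)/M)$. Then $|1-q_i\cdot\theta|\le C(i-k)^2/M^2$ for $i>k$. Hence $\lambda\le C/M^2$, and (23) gives the lower bound $2\log\log N-C$.

For $n\ge3$ we translate along one axis, as in [5]. For $1\le i\le M$ put

$$z_i=\Big(\frac i{M+1-i}\Big)^2,\qquad q_i=\frac{\sqrt n}{z_i}e_1,\qquad q_{M+i}=-q_i.$$

Let $Z=\sqrt n\,\theta_1$ and $\zeta=|Z|^{1/2}$. Under $\sigma$, the variable $Z$ has variance $1$ and a density bounded by an absolute constant. Therefore $\int(\zeta+\zeta^{-1})\,d\sigma\le C$, and $M^{-1}\le|Z|\le M^{1/2}$ outside a set of measure $C/M$.

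In this range let $k=\lfloor(M+1)\zeta/(1+\zeta)\rfloor$. Then $1\le k\le M$ and

$$\frac1k\le\frac{2(1+\zeta^{-1})}{M+1},\qquad M+1-k\ge\frac{M+1}{1+\zeta}\ge\frac{M^{3/4}}2.$$

For $k<i\le M$ we have $z_k\le|Z|<z_i$, so

$$0\le1-\frac{|Z|}{z_i}\le1-\frac{z_k}{z_i}\le2(i-k)\Big(\frac1k+\frac1{M+1-k}\Big).$$

Apply (25) with $k$ if $Z>0$, and with $M+k$ if $Z<0$. Since every $z_i\ge M^{-2}$, both cases give

$$\lambda(\theta)\le\frac4k+\frac4{M+1-k}+2^{k-M}(1+M^{5/2})\le\frac{C(\zeta+\zeta^{-1})}M.$$

Thus $\int\lambda\,d\sigma\le C/M$, and (23) gives the lower bound in c).

Q.E.D. (Theorem 1)

*Proof of Theorem 2:* Let $E=X-\mu(Y)$ and $E'=X-g(Y)$. We apply the strong functional representation lemma of Li and El Gamal [13] to the pair $(|E|,Y)$. It provides a variable $Z$, independent of $|E|$, such that $Y$ is a function of $(|E|,Z)$ and, in bits,

$$H(Y|Z)\le I(|E|;Y)+\log_2\big(I(|E|;Y)+1\big)+4.$$

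In particular $H(Y|Z)\le C(1+I)$ in our units.

In a CS model, $E/|E|$ is uniform and independent of $(|E|,Y)$. We may therefore take it independent of $(|E|,Z)$ without changing the law of $(E,Y)$. Then $Z$ is independent of $E$.

Given $Z$, the variable $Y$ is discrete. Let $K$ be its rank when its values are listed by decreasing conditional probability. That probability is at most $1/K$, so $\mathbb E\log K\le H(Y|Z)$. Let $T\ge0$ be the least integer with $\log K\le2^T$. Then

$$A:=\mathbb E\,2^T\le1+2\,\mathbb E\log K\le C(1+I).$$

Condition on $Z=z$ and $T=t$. The model remains CS, and $Y$ takes at most $\exp(2^t)$ values. The conditional density of $E$ is the restriction of $p^\mu$ to a radial set, divided by $P(T=t|z)$, so its entropy is finite. Gibbs' inequality and Theorem 1 c) give

$$\begin{aligned}\mathbb E[-\log p^g(E')\,|\,z,t]&\ge H_1(E'|z,t)\ge H_1(E|z,t)-\log(20\cdot2^t)\\&=\mathbb E[-\log p^\mu(E)\,|\,z,t]+\log P(T=t|z)-\log(20\cdot2^t).\end{aligned}$$

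Averaging, and using $H(T|Z)\le H(T)$, we obtain

$$H_1(E)-H_1(E')\le\log20+H(T)+\mathbb E\log2^T.$$

By Jensen's inequality,

$$H(T)+\mathbb E\log2^T-\frac{\mathbb E\,2^T}A\le\log\sum_{t\ge0}2^te^{-2^t/A}\le\log(2A).$$

The loss is thus at most $\log(40eA)$, which proves (4).

For sharpness, note that an $N$-valued observation has $I(E;Y)\le\log N$. If $I\ge1$, apply the lower bound of Theorem 1 c) with $N=\lfloor e^I\rfloor$. If $I<1$, take $Y$ constant.

Q.E.D. (Theorem 2)

## III. CONCLUSION

The optimality of the conditional center does not extend from CSUM to CS models, even up to an additive constant, in any dimension or at any order $0<\alpha<\infty$. On the line, the center can lose the full $\log N$ with $N$ observation values. In dimension at least three, rotation invariance alone limits the loss to $\log\log N+O(1)$, and this is sharp. That guarantee holds exactly for $\alpha\le2$, so it includes the Shannon and quadratic criteria.

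In the plane the loss is $o(\log N)$ exactly for $\alpha\le3/2$. We have not determined its growth in that range beyond the bounds $2\log\log N-C$ and $o(\log N)$.
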